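\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}

\title{Certifying Sparse PCA in Linear Time\\ via Error Feedback with Spectral Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse PCA certification asks, for a $d\times d$ matrix, either to rule out a $k$-sparse direction of large variance or to return a relaxed witness of one. It is the computational bottleneck of robust sparse estimation with unknown covariance. The fastest known algorithm takes time $O(d^2+dk^{O(\log k)})$. We remove the quasi-polynomial term using error feedback, a technique that Chen, Li and Chi used to preserve second-order guarantees under compression. Our algorithm, Spec-EF, certifies within a factor $1+\epsilon$ in time $O(d^2)+d\cdot\poly(k/\epsilon,\log d)$, which is linear in the input size for all $k/\epsilon\le d^{1/12}$. Its witness has nuclear norm at most one and entrywise $\ell_1$ norm $O(k/\epsilon)$. A variant returns a positive semidefinite witness in time $d^2\poly(k/\epsilon,\log d)$. As a consequence, a sparse mean can be estimated from $n$ corrupted, heavy-tailed samples with unknown covariance in time $d^{2-\Omega(1)}\poly(n)$, once $n\gtrsim k^{2+2\beta}\log d$ for any fixed $\beta>0$.
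\end{abstract}

\section{Introduction}

Many procedures in high-dimensional statistics depend on one test: do the data vary more than they should along a direction that involves few coordinates? Sparse principal component analysis (PCA) looks for such a direction, and robust estimators of a sparse mean use it to locate outliers.

For a symmetric matrix $M\in\R^{d\times d}$, typically an empirical covariance, the relevant quantity is
\[
\lambda_k(M):=\max\{v^\top Mv:\ \nm v=1,\ v\text{ has at most $k$ nonzero entries}\}.
\]
It is NP-hard to compute, but the applications need less. A \emph{certification} algorithm either establishes $\lambda_k(M)\le1+\epsilon$ or returns a \emph{witness}. A witness is a matrix $X$, standing in for $vv^\top$, with $\ip{M,X}\ge1$, nuclear norm $\nm X_*\le1$, and small entrywise norm $\nm X_1$. These two norms matter because, for any population covariance $\Sigma$,
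\begin{equation}\label{eq:holder}
\ip{M,X}\le\nm\Sigma\,\nm X_*+\nm{M-\Sigma}_{\max}\nm X_1 .
\end{equation}

\paragraph{Unknown covariance.} When $\Sigma=I$, it suffices to inspect the largest entries of $M-I$. This gives fast robust estimators \citep{dkkps19}, and even subquadratic ones \citep{pensia24}. When we know only that $\Sigma\preceq I$, large off-diagonal entries may be legitimate. The standard tool is then the semidefinite program (SDP) of \citet{dejl07}, whose first-order solver takes about $d^4$ time and evaluates a dense matrix function in every iteration.

\paragraph{Compression with error feedback.} One could save time by keeping only the large entries of $M$, but thresholding distorts the spectrum. A similar obstacle arises in federated learning, where gradients are compressed. There, \citet{clc23} showed that second-order guarantees can survive compression. Their algorithm Power-EF stores the \emph{cumulative} discrepancy between the signal and its compressed version and feeds it back through a contraction raised to a power. The errors telescope, and the stored error obeys a recurrence that does not involve the heterogeneity of the clients. The bound $\lambda_k(M)\le1$ is also a second-order statement: it says that $x^\top(I-M)x$ has no sparse direction of negative curvature.

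\paragraph{Motivation.} \citet{ip26} recently gave a certification algorithm with running time $O(d^2+dk^{O(\log k)})$, and derived quadratic and subquadratic robust estimators from it. The algorithm searches balls of bounded radius in the graph of large entries. Its running time is $O(d^2)$ only for $k\le\exp(O(\sqrt{\log d}))$, and the bound is superpolynomial for $k=d^{\Omega(1)}$. They also show that the restarted truncated power method of \citet{kstz26} cannot certify within a factor of two. This leaves the following question.
\begin{center}
\textit{Can sparse PCA be certified in the time needed to read the matrix,\\ with an overhead that is only polynomial in the sparsity?}
\end{center}

\subsection{Our contribution}

We answer this question positively. Table~\ref{tab:main} compares the running times.
\begin{itemize}
\item \textbf{An error-feedback scheme for matrices:} Spec-EF approximates $M$ entrywise by an average of matrices of spectral norm at most one. Each of them is a perturbed matrix sign computed from the accumulated error, at a cost independent of how unevenly the error is spread over the rows.
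\item \textbf{Certification in linear time:} after one pass over $M$, the algorithm needs time $d\cdot\poly(k/\epsilon,\log d)$. Its witness satisfies $\nm X_1\le2k/\epsilon$.
\item \textbf{Semidefinite witnesses:} the linear-time witness need not be positive semidefinite (PSD). Neither of our applications requires it to be. If a PSD witness is wanted, a second compressor provides one in time $d^2\poly(k/\epsilon,\log d)$.
\item \textbf{Robust estimation with unknown covariance:} a sparse mean can be estimated robustly in time $O(nd^2)+d\poly(n)$ from $n\gtrsim k^2\log d$ samples, and in time $d^{2-\beta/100}\poly(n)$ from $n\gtrsim k^{2+2\beta}\log d$ samples. To our knowledge this is the first subquadratic estimator for unknown covariance that allows $k=d^{\Omega(1)}$.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Certification algorithms. The first row is at fixed accuracy, the second has approximation factor $2$, and the last two have factor $1+\epsilon$.}
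\label{tab:main}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\bf Algorithm & \bf Running time & \bf Bound on $\nm X_1$ & \bf PSD witness?\\ \hline
\citet{dejl07} & $\tilde O(d^4)$ & $k$ & yes\\ \hline
\citet{ip26} & $O(d^2+dk^{O(\log k)})$ & $O(k^2)$ & yes\\ \hline\hline
Spec-EF (Corollary~\ref{cor:cert}) & $O(d^2)+\tilde O(d(k/\epsilon)^{11})$ & $2k/\epsilon$ & no\\ \hline
Spec-EF (Corollary~\ref{cor:psd}) & $d^2\poly(k/\epsilon,\log d)$ & $2k/\epsilon+1$ & yes\\ \hline
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Sparse PCA and robust sparse estimation.} The SDP recovers a sparse leading eigenvector for general covariances \citep{vclr13}, and \citet{kstz26} do so combinatorially in time $d^2\poly(k,\log d)$. Relaxations that combine the nuclear and $\ell_1$ norms appear in \citet{rsv12}. \citet{bdls17} brought the SDP to robust sparse estimation. \citet{dklp22} treated heavy tails, and we adopt their moment assumption and their clipping step. Our estimator is a filter in the sense of \citet{dkklms16}. Its subquadratic implementation follows \citet{pensia24} in combining random sampling with the correlation detection of \citet{valiant15} and \citet{kkk18}.

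\paragraph{Error feedback and spectral computation.} Error feedback for gradient compression goes back to \citet{seide14} and \citet{stich18}. The power contraction in Power-EF is the FCC module of \citet{huang22}. We bound the stored error with the exponential potential familiar from multiplicative weights \citep{ahk12}. The fact that a Cauchy perturbation averages a resolvent exactly is due to \citet{lloyd69}, and reading the large entries of an implicit matrix from a sketch is in the spirit of \citet{pagh13}. Our second compressor combines Gaussian perturbation \citep{jin17} with a trace potential, as in the fast SDP solvers of \citet{ak16}.

\subsection{Notation}

We write $\nm\cdot$ for the Euclidean norm of a vector and the spectral norm of a matrix. For matrices, $\ip{A,B}=\tr(A^\top B)$, $\nm A_1=\sum_{ij}|A_{ij}|$, $\nm A_{\max}=\max_{ij}|A_{ij}|$, and $\nm A_*$ is the sum of the singular values. The functions $\sinh$ and $\soft_\kappa(x)=\sign(x)\max\{|x|-\kappa,0\}$ act entrywise. For symmetric $A$, the matrices $\sign(A)$, $|A|$ and $A_\pm=(|A|\pm A)/2$ are defined through the eigenvalues. The standard basis vectors are $e_i$, the imaginary unit is $\ii$, and $d\ge2$. The notation $\tilde O$ hides factors polylogarithmic in $d$, the inverse accuracy, and the inverse failure probability $1/\delta$. We count exact real operations, with unit cost for elementary functions and Gaussian samples.

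\section{Problem Formulation}

\subsection{Certificates and witnesses}

\begin{defi}
Let $M$ be symmetric and $\tau>0$. A \emph{$\tau$-certificate} for $M$ is a symmetric $Z\preceq I$ with $\nm{M-Z}_{\max}\le\tau$. A \emph{$\tau$-witness} for $M$ is a symmetric $X$ with
\[
\ip{M,X}>\nm X_*+\tau\nm X_1 .
\]
\end{defi}

Every $k$-sparse unit vector has $\nm{vv^\top}_1\le k$, so a $\tau$-certificate implies $\lambda_k(M)\le1+k\tau$. By \eqref{eq:holder}, a $\tau$-witness shows that no $\Sigma$ with $\nm\Sigma\le1$ is within $\tau$ of $M$ in every entry.

\subsection{Robust sparse mean estimation}

\begin{ass}\label{ass:data}
The clean samples $a_1,\dots,a_n\in\R^d$ are i.i.d.\ with mean $\mu$ and covariance $\Sigma\preceq I$. Every coordinate has fourth central moment at most a constant $\nu$. An adversary inspects the samples and replaces at most $\alpha n$ of them, where $\alpha\le1/20$.
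\end{ass}

The error is measured by $\nm x_{2,k}$, the largest inner product of $x$ with a $k$-sparse unit vector. If $\mu$ is $k$-sparse, keeping the $k$ largest coordinates of an estimate $\hat\mu$ gives Euclidean error $O(\nm{\hat\mu-\mu}_{2,k})$.

\section{Proposed Algorithm}

\subsection{Spectral compression}\label{sec:comp}

The compressor receives a sparse symmetric matrix $W$. It should return a matrix of spectral norm at most one that is well aligned with $W$. The best such matrix is $\sign(W)$, which is too expensive, so we perturb it. Rescale $W$ so that $\nm W_1=1$, and let $D$ be diagonal with $D_{ii}=1/d+\sum_j|W_{ij}|$. Then
\begin{equation}\label{eq:D}
\tr D=2,\qquad D\succeq I/d,\qquad -D\preceq W\preceq D,
\end{equation}
where the last relation holds by diagonal dominance. For an accuracy $\xi\in(0,1]$ put $\zeta=\xi/(30\ln(e/\xi))$. With $c$ a standard Cauchy variable, define
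\begin{equation}\label{eq:Z}
Z(W):=\EE_c\big[\sign(W+c\zeta D)\big].
\end{equation}
The expectation has a closed form (Lemma~\ref{lem:res}). With $\Gamma_s=\zeta D+sI$ and $B_s=\Gamma_s^{-1/2}W\Gamma_s^{-1/2}$,
\begin{equation}\label{eq:res}
Z(W)=\frac2\pi\int_0^\infty\Gamma_s^{-1/2}B_s(I+B_s^2)^{-1}\Gamma_s^{-1/2}\,ds .
\end{equation}
By \eqref{eq:D} we have $\nm{B_s}\le1/\zeta$. The inverse can therefore be applied as in the FCC module, by repeatedly contracting a residual. The compressor $\mathcal C(W)$ multiplies a discretization of \eqref{eq:res} by a sketching matrix and decodes the large entries of each row. We set $\mathcal C(0)=Z(0)=0$.

\subsection{Spec-EF}

\begin{algorithm}[ht]
\caption{Spec-EF}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} matrix $M$, tolerance $\tau$, accuracy $\xi$, compressor $\mathcal C$, range $L$
\STATE \textbf{Initialization:} $E_0\leftarrow0$, $\kappa\leftarrow\tau+3\xi$, $\eta\leftarrow\xi/L^2$
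\STATE $T\leftarrow$ the least positive integer with $\ln(2d^2(T+1))\le\eta\xi T$
\FOR{$t=0,1,\dots,T-1$}
\STATE $W_t\leftarrow\sinh(\eta E_t)$ \hfill\COMMENT{Feed back the error}
\STATE $C_t\leftarrow\mathcal C(W_t)$ \hfill\COMMENT{Compress}
\STATE \textbf{if} $\ip{W_t,M-C_t}>(\tau+2\xi)\nm{W_t}_1$ \textbf{then return} $W_t$ \hfill\COMMENT{Test}
\STATE $E_{t+1}\leftarrow\soft_\kappa(E_t+M-C_t)$ \hfill\COMMENT{Accumulate}
\ENDFOR
\STATE \textbf{return} ``certified''
\end{algorithmic}
\end{algorithm}

An iteration of Algorithm~\ref{alg} has four stages.
\begin{itemize}
\item \textbf{Feed back the error.} The matrix $W_t$ emphasizes the entries on which the past outputs are furthest from $M$.
\item \textbf{Compress.} The output $C_t$ corrects those entries about as well as a matrix of unit spectral norm can.
\item \textbf{Test.} If this correction falls short of $M$ in the direction $W_t$, then $W_t$ is a witness.
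\item \textbf{Accumulate.} The new discrepancy is added to the stored error. An amount $\kappa$ per entry is forgiven, which keeps $E_t$ sparse.
\end{itemize}

\subsection{Discussion}

Thresholding alone cannot replace the feedback. Let $A$ be the adjacency matrix of a non-bipartite $\Delta$-regular Ramanujan graph, and let $M=(A-\frac\Delta d\mathbf 1\mathbf 1^\top)/(2\sqrt\Delta)$. Then $\nm M\le1$. The entries off the graph have size only $\sqrt\Delta/(2d)$, yet deleting them raises the norm to $(1-\Delta/d)\sqrt\Delta/2$.

\paragraph{Relation to Power-EF.} Like \citet{clc23}, we make the errors telescope, bound the stored error uniformly in time by a recurrence that does not see the large part of the signal, and deduce a second-order guarantee. Power-EF removes the large part by taking differences of consecutive errors. Here the large part consists of the many small entries of $M$, whose spectral norm may reach $\tau d$, and the soft threshold removes it instead.

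\paragraph{Row heterogeneity.} The rows of $W_t$ may differ in scale by a factor $\poly(d)$, and a low-degree polynomial in $W_t$ resolves only the largest scale. The perturbation in \eqref{eq:Z} is proportional to the scale of each row. It loses only $\xi\nm W_1$ in alignment, and it makes every linear system in \eqref{eq:res} well conditioned.

\section{Performance Guarantees}

All proofs are in the appendix.

\paragraph{Certification guarantee.}

\begin{theorem}[Certificate or witness]\label{thm:main}
Let $M$ be symmetric and $\tau,\xi\in(0,1]$. Suppose that we can look up entries of $M$ and are given the list $\mathcal L$ of positions with $|M_{ij}|>\tau$. There is an algorithm with running time $O(|\mathcal L|)+\tilde O(d\xi^{-11})$ that, with probability at least $1-\delta$, does one of the following:
\begin{itemize}
\item[(i)] it returns a $\tau$-witness with $\tilde O(d\xi^{-4})$ nonzero entries;
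\item[(ii)] it correctly reports that $M$ has a $(\tau+5\xi)$-certificate $Z$ with $\nm Z\le1$.
\end{itemize}
\end{theorem}

Thus finding the large entries of $M$ is the only step whose cost is not nearly linear in $d$.

\begin{coro}[Certification complexity]\label{cor:cert}
Let $\epsilon\in(0,1]$. In time $O(d^2)+\tilde O(d(k/\epsilon)^{11})$, with probability at least $1-\delta$, one can either establish $\lambda_k(M)\le1+\epsilon$ or find $X$ with $\ip{M,X}=1$, $\nm X_*\le1$ and $\nm X_1\le2k/\epsilon$.
\end{coro}

These witnesses recover a sparse principal component under the entrywise accuracy that is used in the analysis of the SDP.

\begin{coro}[Recovery]\label{cor:rec}
Let $\epsilon,\gamma\in(0,1]$. Suppose that $\Sigma\succeq0$ has largest eigenvalue $\sigma>0$ with a $k$-sparse unit eigenvector $v$, and that its other eigenvalues are at most $(1-\gamma)\sigma$. If $\nm{M-\Sigma}_{\max}\le\epsilon\gamma\sigma/(16k)$, then in time $\tilde O(d^2+d(k/(\epsilon\gamma))^{11})$ one can find, with probability at least $1-\delta$, a matrix $X$ with $\big\|X/\nm X_*-vv^\top\big\|_F^2\le4\epsilon$.
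\end{coro}

\paragraph{Semidefinite guarantee.} With a different compressor, the same loop solves the decision version of the penalized SDP of \citet{dejl07}.

\begin{theorem}[Certificate or PSD witness]\label{thm:psd}
Let $M\succeq0$ and $\tau,\xi\in(0,1]$. In time $d^2\poly(1/\xi,\log(d/\delta))$, with probability at least $1-\delta$, one can compute either a PSD $\tau$-witness or a $(\tau+4\xi)$-certificate.
\end{theorem}

\begin{coro}[Semidefinite complexity]\label{cor:psd}
Let $M\succeq0$ and $\epsilon\in(0,1]$. In time $d^2\poly(k/\epsilon,\log(d/\delta))$, with probability at least $1-\delta$, one can either establish $\lambda_k(M)\le1+\epsilon$ or find $X\succeq0$ with $\tr X=1$, $\nm X_1\le2k/\epsilon+1$ and $\ip{M,X}\ge1$.
\end{coro}

\paragraph{Robust estimation guarantee.}

\begin{theorem}[Robust sparse mean estimation]\label{thm:robust}
Under Assumption~\ref{ass:data}, an estimate $\hat\mu$ satisfying
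\[
\nm{\hat\mu-\mu}_{2,k}=O\Big(\sqrt\alpha+\sqrt{k\ln(d)/n}\Big)
\]
with probability at least $0.9$ can be computed
\begin{itemize}
\item[(i)] in time $O(nd^2)+d\poly(n)$, if $n\ge Ck^2\ln d$;
\item[(ii)] in time $d^{2-\beta/100}\poly(n)$, if $n\ge Ck^{2+2\beta}\ln d$ for a fixed $\beta\in(0,1]$.
\end{itemize}
The constants depend only on $\nu$ and $\beta$, and the degrees of the polynomials are absolute.
\end{theorem}

Filters usually need a PSD witness so that the outlier scores are nonnegative. We take absolute values of the scores, and show that the clean data still have small total score for every witness.

\section{Conclusion}

Error feedback reduces sparse PCA certification to listing the large entries of the matrix, with overhead $d\poly(k/\epsilon,\log d)$. This gives linear-time certification and subquadratic robust estimation for sparsity up to a fixed power of $d$. The exponents are large and we have not optimized them, so the results are asymptotic. We do not know whether an exactly semidefinite witness can also be found in time $O(d^2)+d\poly(k,\log d)$.

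\appendix

\section{Technical Preparation}

Besides standard concentration, symmetrization and contraction inequalities \citep{blm13}, we use two published results. The second is needed only for Theorem~\ref{thm:robust}(ii).

\begin{prop}[\citealp{ccf02,lnnt16}]\label{prop:sketch}
For $\xi,\delta\in(0,1)$ there are a random matrix $S\in\R^{m\times d}$ with $m=\tilde O(\xi^{-2})$, samplable in time $\tilde O(md)$, and a decoder with running time $\tilde O(\xi^{-2})$, with the following property. For each fixed $z\in\R^d$, with probability at least $1-\delta$, the decoder maps $Sz$ to an $O(\xi^{-2})$-sparse vector $\hat z$ with $\nm{\hat z-z}_\infty\le\xi\nm z$.
\end{prop}

\begin{prop}[\citealp{cop82}]\label{prop:fmm}
An $N\times\lfloor N^{0.17}\rfloor$ matrix and an $\lfloor N^{0.17}\rfloor\times N$ matrix can be multiplied in $\tilde O(N^2)$ operations.
\end{prop}

If $A$ and $\Gamma\succ0$ are real symmetric, then $|x^*(A+\ii\Gamma)x|\ge x^*\Gamma x$ for every complex vector $x$. Hence
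\begin{equation}\label{eq:diss}
\nm{(A+\ii\Gamma)^{-1}}\le1/\lambda_{\min}(\Gamma).
\end{equation}

\section{Proof of the Certification Guarantee}

We first bound the stored error for an arbitrary compressor (Lemma~\ref{lem:err}). We then analyze the spectral compressor (Lemmas~\ref{lem:align}--\ref{lem:comp}) and combine the two.

\subsection{Uniform error bound}

\begin{lem}\label{lem:err}
Suppose that $L\ge3$ and $\nm{M-C_t}_{\max}+\kappa\le L$ in every iteration. Then every $E_t$ computed by Algorithm~\ref{alg} satisfies $\nm{E_t}_{\max}\le\eta^{-1}\ln(2d^2(t+1))$. If the algorithm returns ``certified'', then
\[
\Big\|M-\frac1T\sum_{t<T}C_t\Big\|_{\max}\le\tau+4\xi .
\]
\end{lem}

\begin{proof}
Note that $\eta L\le1/3$ and $\eta^2L^2=\eta\xi$. Let $x,u\in\R$ with $|u|+\kappa\le L$, and put $x'=\soft_\kappa(x+u)$ and $w=\sinh\eta x$. We claim that
\begin{equation}\label{eq:scalar}
\cosh\eta x'\le\cosh\eta x+\eta\big(uw-(\kappa-\xi)|w|\big)+1 .
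\end{equation}
By symmetry assume $x\ge0$.

If $x\ge L$, then $x'=x+h$ with $h=u-\kappa$ and $|h|\le L$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
\[
\cosh\eta x'\le(1+\eta^2L^2)\cosh\eta x+\eta hw .
\]
Since $\cosh\eta x\le w+1$, this implies \eqref{eq:scalar}.

If $x<L$, then $|x'|\le2L$, so the left side of \eqref{eq:scalar} is at most $\cosh(2/3)<1.25$. The right side is at least $2-\frac13\sinh\frac13>1.8$.

Now let $\Psi_t=\sum_{ij}\cosh(\eta E_t(i,j))$. If iteration $t$ does not return, summing \eqref{eq:scalar} over all entries gives
\[
\Psi_{t+1}\le\Psi_t+\eta\big(\ip{W_t,M-C_t}-(\tau+2\xi)\nm{W_t}_1\big)+d^2\le\Psi_t+d^2 .
\]
As $\Psi_0=d^2$ and $\cosh y\ge e^{|y|}/2$, the first claim follows.

Soft thresholding moves each entry by at most $\kappa$, so telescoping gives $\nm{\sum_{t<T}(M-C_t)-E_T}_{\max}\le\kappa T$. The choice of $T$ gives $\nm{E_T}_{\max}\le\xi T$. Together these prove the second claim.
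\end{proof}

\subsection{The spectral compressor}

In this subsection $\nm W_1=1$, so $\nm W\le\nm W_*\le1$.

\begin{lem}[Alignment]\label{lem:align}
We have $\nm{Z(W)}\le1$ and $\ip{W,Z(W)}\ge\nm W_*-\xi$.
\end{lem}

\begin{proof}
Each $S_c=\sign(W+c\zeta D)$ has norm at most one, and so does their average. Since $\nm D_*=2$,
\[
\ip{W,S_c}=\nm{W+c\zeta D}_*-c\zeta\ip{D,S_c}\ge\nm W_*-4\zeta|c| .
\]
Also $\ip{W,S_c}\ge-\nm W_*\ge\nm W_*-2$. The expected loss is therefore at most
\[
\EE\min\{2,4\zeta|c|\}\le\frac2\pi\Big(\int_0^{1/(2\zeta)}\frac{4\zeta y}{1+y^2}\,dy+\int_{1/(2\zeta)}^\infty\frac2{y^2}\,dy\Big)\le3\zeta\ln\frac e\zeta .
\]
This is at most $\xi$, because $\ln(e/\zeta)\le5\ln(e/\xi)$.
\end{proof}

\begin{lem}[Resolvent form]\label{lem:res}
Let $G(s)=(W+\ii\Gamma_s)^{-1}$. Then $Z(W)=\frac2\pi\int_0^\infty\re G(s)\,ds$, and \eqref{eq:res} holds.
\end{lem}

\begin{proof}
For real symmetric $A$, diagonalization gives $\sign(A)=\frac2\pi\int_0^\infty\re(A+\ii sI)^{-1}ds$. It also shows that the absolute value of each entry of $\re(A+\ii sI)^{-1}$ has integral at most $\pi/2$. By Fubini's theorem we may therefore average over $c$ inside the integral.

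Fix $s>0$. By \eqref{eq:diss}, the function $z\mapsto(W+z\zeta D+\ii sI)^{-1}$ is analytic and bounded by $1/s$ on the closed upper half-plane. The Cauchy density is the Poisson kernel at $z=\ii$. Hence
\[
\EE_c\,(W+c\zeta D+\ii sI)^{-1}=G(s).
\]
Finally, $G(s)=\Gamma_s^{-1/2}(B_s+\ii I)^{-1}\Gamma_s^{-1/2}$ and $\re(B_s+\ii I)^{-1}=B_s(I+B_s^2)^{-1}$.
\end{proof}

\begin{lem}[Implementation]\label{lem:comp}
Let $W$ have $m$ nonzero entries. In time $\tilde O((m+d)\xi^{-5})$ one can compute a symmetric matrix $\mathcal C(W)$ with $O(d\xi^{-2})$ nonzero entries such that $\nm{\mathcal C(W)-Z(W)}_{\max}\le\xi$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
\textbf{Step 1: Quadrature.} Put $\Lambda=\ln(9d/(\xi\zeta))$ and $h=\xi/(8\Lambda)$. Let $u_j=(\zeta/d)(1+h)^j$ and $s_j=u_j-\zeta/d$. Let $J$ be the first index with $s_J\ge8/\xi$, so that $J\le3\Lambda/h$.

For $s\ge s_j$ we have $\Gamma_s\succeq u_jI$. By \eqref{eq:diss} and the resolvent identity, $\nm{G(s)-G(s_j)}\le(s-s_j)/u_j^2$. The interval $[s_j,s_{j+1}]$ has length $hu_j$, so replacing the integral over it by $hu_j\re G(s_j)$ costs at most $h^2/2$ in spectral norm.

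Since $G(s)$ is complex symmetric, $\re G=(G+G^*)/2=G^*WG$, which has norm at most $s^{-2}$. Dropping the integral beyond $s_J$ thus costs at most $\xi/8$.

\textbf{Step 2: Power contraction.} Let $\omega=1/(1+\zeta^{-2})$ and $Q_j=I-\omega(I+B_{s_j}^2)$. Since $\nm{B_{s_j}}\le1/\zeta$, we have $0\preceq Q_j\preceq(1-\omega)I$. Take $p=\lceil\omega^{-1}\ln(1/h)\rceil$, so that $\nm{Q_j^p}\le h$. Replace $(I+B_{s_j}^2)^{-1}$ by
\[
\omega\sum_{r<p}Q_j^r=(I+B_{s_j}^2)^{-1}(I-Q_j^p).
\]
As $\nm{B(I+B^2)^{-1}}\le1/2$ for symmetric $B$, this changes $\re G(s_j)$ by at most $h/(2u_j)$. It changes the $j$-th quadrature term by at most $h^2/2$.

The resulting symmetric matrix $\tilde Z$ satisfies $\nm{\tilde Z-Z(W)}\le Jh^2+\xi/8\le\xi/2$. It can be applied to a vector in time $O(Jp(m+d))=\tilde O((m+d)\xi^{-3})$.

\textbf{Step 3: Reading the large entries.} Draw $S$ from Proposition~\ref{prop:sketch} with accuracy $\xi/3$ and failure probability $\delta/d$. Compute $\tilde ZS^\top$ by $\tilde O(\xi^{-2})$ applications of $\tilde Z$, and decode each row. The rows of $\tilde Z$ have norm at most $3/2$. With probability at least $1-\delta$, the decoded matrix $\hat Z$ is therefore within $\xi/2$ of $\tilde Z$ in every entry. Output $(\hat Z+\hat Z^\top)/2$.
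\end{proof}

\subsection{Convergence}

Before running the loop, we screen the rows of $M$.

\begin{lem}[Screening]\label{lem:screen}
Let $r=\soft_\tau(Me_i)$. If $\nm r>1$, then $X=(e_ir^\top+re_i^\top)/2$ is a $\tau$-witness.
\end{lem}

\begin{proof}
We have $\ip{M,X}=\nm r^2+\tau\nm r_1>\nm r+\tau\nm r_1\ge\nm X_*+\tau\nm X_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:screen} to every row, in total time $O(|\mathcal L|+d)$. If it gives no witness, then $\nm M_{\max}\le2$ and each row has at most $\xi^{-2}$ entries exceeding $\kappa$ in absolute value.

Run Algorithm~\ref{alg} with $L=8$, so that $T=\tilde O(\xi^{-2})$. Use Lemma~\ref{lem:comp} with fresh randomness and failure probability $\delta/T$ in each iteration, and assume that no call fails. Then $\nm{C_t}_{\max}\le2$ and $\kappa\le4$, so Lemma~\ref{lem:err} applies.

Lemmas~\ref{lem:align} and~\ref{lem:comp} give $\ip{W_t,C_t}\ge\nm{W_t}_*-2\xi\nm{W_t}_1$. Hence a returned $W_t$ is a $\tau$-witness. If the algorithm returns ``certified'', let $Z=\frac1T\sum_tZ(W_t)$. Then $\nm Z\le1$, and $\nm{M-Z}_{\max}\le\tau+5\xi$ by Lemma~\ref{lem:err}.

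An entry of $E_{t+1}$ vanishes unless it is nonzero in $E_t$ or in $C_t$, or $|M_{ij}|>\kappa$. So $E_t$ and $W_t$ have $O(Td\xi^{-2})=\tilde O(d\xi^{-4})$ nonzero entries, and $M$ is read only at these positions. By Lemma~\ref{lem:comp}, the $T$ iterations take time $\tilde O(d\xi^{-11})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Take $\tau=\epsilon/(2k)$ and $\xi=\epsilon/(10k)$, and build $\mathcal L$ in one pass. A certificate gives $\lambda_k(M)\le1+\epsilon$. A witness has $\ip{M,X}>0$. After scaling it to $\ip{M,X}=1$, we have $\nm X_*+\tau\nm X_1<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
Run the algorithm of Corollary~\ref{cor:cert} on $M/\theta$ with accuracy $\epsilon'=\epsilon\gamma/4$. Then $\tau=\epsilon'/(2k)$ and $\nm{M-\Sigma}_{\max}\le\tau\sigma/2$.

Let $m=\max_iM_{ii}$. Since $\sigma\le k\max_i\Sigma_{ii}$, we have $2km\ge\sigma$. At $\theta=m/2$ the output must be a witness. At $\theta=2km$ no witness exists, by \eqref{eq:holder}. Bisection therefore finds, in $\tilde O(1)$ runs, a witness $X$ at some $\theta$ and a certificate at some $\theta'\le(1+\epsilon')\theta$.

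The certificate gives $(1-\epsilon'/4)\sigma\le v^\top Mv\le(1+\epsilon')^2\theta$. Thus $\theta\ge\sigma\max\{1/2,1-\epsilon\gamma\}$. Normalize $\nm X_*=1$. Since $\theta\tau\ge\nm{M-\Sigma}_{\max}$, the witness inequality implies $\ip{\Sigma,X}>\theta$. Consequently
\[
(1-\epsilon\gamma)\sigma<\ip{\Sigma,X_+}\le\sigma\big(1-\gamma+\gamma\,v^\top X_+v\big).
\]
So $v^\top X_+v>1-\epsilon$ and $\tr X_-<\epsilon$. It follows that $\nm{X-vv^\top}_F^2\le2-2v^\top Xv\le4\epsilon$.
\end{proof}

\section{Proof of the Semidefinite Guarantee}

The second compressor runs gradient descent on $x^\top Wx$ from Gaussian perturbations of the origin. Either it escapes along directions with bounded coordinates, or a small diagonal correction makes $W$ positive semidefinite.

\subsection{Escaping the origin}

\begin{lem}\label{lem:escape}
Let $W$ be symmetric with $\nm W_1=1$, and let $\xi\in(0,1]$. There is $L_0=\poly(1/\xi,\log d)$ such that in time $d^2\poly(1/\xi,\log(d/\delta))$, with probability at least $1-\delta$, one can compute one of the following:
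\begin{itemize}
\item[(a)] a matrix $P\succeq0$ with $\nm P_{\max}\le L_0$ and $\ip{W,P}\le-2$;
\item[(b)] a diagonal matrix $Y\succeq0$ with $\tr Y\le\xi$ and $W+Y\succeq0$.
\end{itemize}
\end{lem}

\begin{proof}
Take $D$ as in \eqref{eq:D} and let $N=D^{-1/2}WD^{-1/2}$, so $\nm N\le1$. In this proof set
\[
\zeta=\xi/10,\qquad\ell=\lceil\zeta^{-1}\ln(6d/\zeta)\rceil,\qquad J=\lceil48\zeta^{-2}\ln(4^\ell d)\rceil,\qquad H=J/\zeta^2 .
\]
We maintain an index set $U$, initially $\{1,\dots,d\}$, with principal submatrix $N_U$. Let $F=(I-N_U)^\ell$.

Each round computes $R=FG$, where $G$ has $m=\tilde O(1)$ columns and fresh i.i.d.\ $\mathcal N(0,1/m)$ entries. With probability at least $1-\delta$, in each of the first $J+1$ rounds,
\begin{equation}\label{eq:jl}
\tfrac12\nm y^2\le\nm{G^\top y}^2\le\tfrac32\nm y^2
\end{equation}
holds for every row $y$ of $F$ and every $y$ in a fixed orthonormal eigenbasis of $N_U$. We assume this event. A round ends in one of three ways.

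\textbf{Case 1: No escape.} Suppose that $U$ is empty or $\ip{N_U,RR^\top}\ge-\zeta\nm R_F^2$. We claim that $N_U\succeq-3\zeta I$. If not, then by \eqref{eq:jl} the eigenvalues above $-2\zeta$ carry a fraction at most
\[
3d\Big(\frac{1+2\zeta}{1+3\zeta}\Big)^{2\ell}\le3de^{-\zeta\ell}\le\zeta/2
\]
of $\nm R_F^2>0$. This gives $\ip{N_U,RR^\top}/\nm R_F^2\le-2\zeta(1-\zeta/2)+\zeta/2<-\zeta$, a contradiction.

Let $V$ be the complement of $U$. For every $x$,
\[
x^\top Nx\ge-3\zeta\nm{x_U}^2-2\nm{x_U}\nm{x_V}-\nm{x_V}^2\ge-4\zeta\nm{x_U}^2-(2/\zeta)\nm{x_V}^2 .
\]
Output $Y$ with $Y_{ii}=4\zeta D_{ii}$ on $U$ and $Y_{ii}=2D_{ii}/\zeta$ on $V$. Then $W+Y\succeq0$. We bound $\tr Y$ below.

If Case 1 does not occur, rescale so that $\nm R_F=1$. Let $A$ be the set of rows with $\nm{R_i}^2>HD_{ii}$, so that $\sum_{i\in A}D_{ii}\le1/H$.

\textbf{Case 2: Escape with bounded coordinates.} Suppose that $\sum_{i\in A}\nm{R_i}^2\le\zeta^2/16$. Let $R'$ agree with $R$ on $U\setminus A$ and have zero rows elsewhere. Then $\ip{N,R'R'^\top}\le-\zeta+2\cdot\zeta/4=-\zeta/2$. The matrix $P=(4/\zeta)D^{-1/2}R'R'^\top D^{-1/2}$ satisfies (a) with $L_0=4H/\zeta$.

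\textbf{Case 3: Localized escape.} Otherwise delete $A$ from $U$ and start a new round. Let $\Phi(U)=\tr(I-N_U)^{2\ell}=\tr F^2$. Jensen's inequality gives $(y^\top(I-N_U)y)^{2\ell}\le y^\top F^2y$ for unit $y$. Summing over an eigenbasis of $N_{U\setminus A}$ and using \eqref{eq:jl},
\[
\Phi(U\setminus A)\le\sum_{i\in U\setminus A}(F^2)_{ii}\le(1-\zeta^2/48)\,\Phi(U).
\]
Initially $\Phi\le4^\ell d$. Before each deletion $N_U$ has a negative eigenvalue, so $\Phi(U)>1$. There are therefore at most $J$ deletions.

It follows that $\sum_{i\in V}D_{ii}\le J/H=\zeta^2$ in Case 1, and hence $\tr Y\le8\zeta+2\zeta=\xi$. Each round takes time $O(d^2\ell m)$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
If some $M_{ii}>1+\tau$, return $e_ie_i^\top$. Otherwise $\nm{M-I}_{\max}\le2$, because $M\succeq0$.

Run Algorithm~\ref{alg} with $L=L_0+6$ and the following compressor. Apply Lemma~\ref{lem:escape} to $W=W_t/\nm{W_t}_1$ with failure probability $\delta/T$. Set $C_t=I-P$ in case (a). Set $C_t=I$ in case (b), and also when $W_t=0$. Always $C_t\preceq I$, so if the loop completes, Lemma~\ref{lem:err} shows that $\frac1T\sum_tC_t$ is a $(\tau+4\xi)$-certificate.

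In case (a) we have $\ip{W,M-C_t}=\ip{W,M-I}+\ip{W,P}\le0$, so the algorithm does not return. If it returns in case (b), output $X=W+Y\succeq0$. Then
\[
\ip{M-I,X}>\tau+2\xi-\tr Y\ge\tau(1+\xi)\ge\tau\nm X_1 .
\]
Since $\nm X_*=\tr X$, this is a $\tau$-witness. The running time follows from $T=\tilde O(L^2/\xi^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:psd}]
Choose $\tau,\xi$ and scale the witness as in the proof of Corollary~\ref{cor:cert}. Then add $(1-\tr X)e_1e_1^\top$.
\end{proof}

\section{Proof of the Robust Estimation Guarantee}

Let $K=\sqrt{n/\ln d}$. Clip each coordinate of the observed points to the interval of radius $2\sqrt K$ around the observed median of that coordinate. Write $y_i$ for the clipped observed points and $y_i'$ for the clean samples clipped to the same box.

\subsection{Stability of the clean samples}

\begin{lem}\label{lem:stable}
Suppose that $K$ exceeds a sufficiently large constant. There is $C_1=C_1(\nu)$ such that, with probability at least $0.95$, we have $\nm{\frac1n\sum_iy_i'-\mu}_\infty\le C_1/K$ and, for every symmetric $X$,
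\begin{equation}\label{eq:stable}
\frac1{n^2}\sum_{i,j}\big|(y_i'-y_j')^\top X(y_i'-y_j')\big|\le C_1\big(\nm X_*+\nm X_1/K\big).
\end{equation}
\end{lem}

\begin{proof}
Translate so that $\mu=0$. Let $a_i^\circ$ be $a_i$ clipped to $[-\sqrt K,\sqrt K]^d$. We use four events, each of probability at least $0.99$ for suitable constants.

\textbf{Step 1: Removing the dependence on the medians.} A coordinate exceeds $3$ in absolute value with probability at most $1/9$. By Hoeffding's inequality and a union bound, in every coordinate at most $n/4$ clean samples do so. All observed medians then lie in $[-3,3]$. For $K\ge9$ the box thus contains $[-\sqrt K,\sqrt K]^d$ and lies in $[-3\sqrt K,3\sqrt K]^d$.

A coordinate exceeds $\sqrt K$ with probability at most $\nu/K^2$. Since $n/K^2=\ln d$, Chernoff's bound shows that in every coordinate at most $O(n/K^2)$ clean samples do so. Only these samples have $y_i'\ne a_i^\circ$ in that coordinate.

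Each product of two coordinates of a difference is $O(K)$, and is affected for an $O(K^{-2})$ fraction of the pairs $(i,j)$. Replacing $y_i'$ by $a_i^\circ$ therefore changes the left side of \eqref{eq:stable} by $O(\nm X_1/K)$. It changes each coordinate of the mean by $O(K^{-3/2})$.

\textbf{Step 2: The mean.} Each coordinate of $\EE a_1^\circ$ is at most $\nu K^{-3/2}$ in absolute value. Bernstein's inequality and a union bound then give $\nm{\frac1n\sum_ia_i^\circ}_\infty=O(1/K)$.

\textbf{Step 3: The expected score.} Let $b=a_1-a_2$ and $b^\circ=a_1^\circ-a_2^\circ$. Then
\[
\EE|b^\top Xb|\le\EE\,b^\top|X|b\le2\nm X_* .
\]
We have $|b_p^\circ|\le|b_p|$ for each coordinate $p$, and $b_p^\circ b_q^\circ=b_pb_q$ outside an event of probability at most $4\nu/K^2$. By Cauchy--Schwarz, $\EE|b_p^\circ b_q^\circ-b_pb_q|=O(1/K)$. Hence $\EE|b^{\circ\top}Xb^\circ|\le2\nm X_*+O(\nm X_1/K)$.

\textbf{Step 4: Uniform deviation.} The average over pairs $i\ne j$ is an average, over matchings, of means of $n'=\lfloor n/2\rfloor$ i.i.d.\ terms. By Jensen's inequality, symmetrization, and contraction applied to $|\cdot|$, its expected maximal deviation over $\nm X_1\le1$ is at most
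\[
4\,\EE\Big\|\frac1{n'}\sum_{l\le n'}\sigma_l\,b^{(l)}b^{(l)\top}\Big\|_{\max}.
\]
Here the $b^{(l)}$ are independent copies of $b^\circ$ and the $\sigma_l$ are independent random signs. Each entry of a summand has variance $O(1)$ and absolute value at most $4K$. Bernstein's maximal inequality bounds the display by $O(\sqrt{\ln(d)/n}+K\ln(d)/n)=O(1/K)$. Markov's inequality and homogeneity in $X$ complete the proof.
\end{proof}

\subsection{Listing the large entries}

The next lemma is a form of the results of \citet{valiant15} and \citet{kkk18}. We include its proof to fix the parameters.

\begin{lem}\label{lem:corr}
Fix $\beta\in(0,1]$ and let $0<\rho\le(2/\pi)^{2/\beta}$. Let $u_1,\dots,u_d\in\R^n$ have norm at most one, and suppose that at most $Q$ pairs satisfy $|\ip{u_i,u_j}|>\rho^{1+\beta}$. Then all pairs with $|\ip{u_i,u_j}|\ge\rho$ can be listed, with probability at least $1-\delta$, in time
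\[
\big(d^{2-\beta/100}+Qd^{\beta/100}\big)\poly\big(n,1/\rho,\log(d/\delta)\big).
\]
\end{lem}

\begin{proof}
Give each vector a private extra coordinate that makes its norm one. Let $b=\lceil d^{\beta/200}\rceil$, and let $q$ be the least even integer with $\rho^{\beta q/2}\le1/(3b^2)$. For independent standard Gaussian vectors $g_1,\dots,g_q$ put $\chi_i=\prod_l\sign\ip{u_i,g_l}$. Then
\[
\EE\chi_i\chi_j=\big(\tfrac2\pi\arcsin\ip{u_i,u_j}\big)^q\ge0 .
\]
For $i\ne j$, this is at least $h:=\rho^{(1+\beta/2)q}$ if $|\ip{u_i,u_j}|\ge\rho$. It is at most $h/(3b^2)$ if $|\ip{u_i,u_j}|\le\rho^{1+\beta}$.

Split the indices into $\lceil d/b\rceil$ blocks of size at most $b$. For every two blocks $A,A'$, estimate $\EE[\sum_{i\in A}\chi_i\sum_{j\in A'}\chi_j]$ within $h/4$. By Hoeffding's inequality, $m=\tilde O(b^4/h^2)$ samples suffice for all pairs of blocks.

Minimality of $q$ gives $h^{-2}\le\rho^{-4q}\le\rho^{-8}(3b^2)^{8/\beta}$, so $m=\tilde O(d^{0.1}\rho^{-8})$. The samples are generated in time $O(mqdn)$. The estimates are the entries of a product of a $\lceil d/b\rceil\times m$ matrix with its transpose. Splitting the inner dimension and applying Proposition~\ref{prop:fmm}, we compute it in time $\tilde O((d/b)^2\rho^{-8})$.

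Search exhaustively inside every block, and between every two blocks whose estimate is at least $2h/3$. This finds every required pair. Any two distinct blocks that are searched contain one of the $Q$ exceptional pairs, so the search costs $O((db+Qb^2)n)$.
\end{proof}

\subsection{Filtering}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Assume the event of Lemma~\ref{lem:stable}, take $C$ large enough that $K\ge k$, and let $\theta=400C_1$. The estimator maintains a set $S$, initially all $n$ indices, and the scaled covariance
\[
M=\frac1{2\theta|S|^2}\sum_{i,j\in S}(y_i-y_j)(y_i-y_j)^\top .
\]
Each step either establishes $\lambda_k(M)\le7$ or finds a $(1/K)$-witness $X$, as described below. In the first case we output the mean of the $y_i$ over $S$. In the second we draw a pair $(i,j)\in S^2$ with probability proportional to its score $|(y_i-y_j)^\top X(y_i-y_j)|$, and delete both indices. We abort if $|S|<n/2$. The subroutines are run with total failure probability at most $0.01$, and we count steps only up to the first failure.

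\textbf{Step 1: Few points are deleted.} By the witness inequality, the total score is at least $\frac12\theta n^2(\nm X_*+\nm X_1/K)$. By \eqref{eq:stable}, a step therefore deletes two uncorrupted points with probability at most $2C_1/\theta=1/200$. Call such a step wasted.

At most $\alpha n$ steps are not wasted, so the expected number of wasted steps is at most $\alpha n/199$. By Markov's inequality, with probability at least $0.99$ at most $\alpha n$ steps are wasted. In that case at most $4\alpha n\le n/5$ points are deleted, and the estimator stops with $\lambda_k(M)\le7$.

\textbf{Step 2: The error.} Let $u$ be a $k$-sparse unit vector. The variance of $u^\top y_i$ over $S$ is at most $7\theta$. By \eqref{eq:stable} with $X=uu^\top$, the variance of $u^\top y_i'$ over all $i$ is at most $C_1$. The two samples share at least $(1-5\alpha)n$ points.

By Cauchy--Schwarz, removing a fraction $f\le1/2$ of a sample with variance $s^2$ moves its mean by at most $2s\sqrt f$. The two means therefore differ by $O(\sqrt\alpha)$. Lemma~\ref{lem:stable} gives $|u^\top(\frac1n\sum_iy_i'-\mu)|\le C_1\sqrt k/K$. This proves the error bound, with probability at least $0.9$.

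\textbf{Step 3: Running time in case (i).} Apply Theorem~\ref{thm:main} with $\tau=\xi=1/k\ge1/K$. Forming $M$ costs $O(nd^2)$. After a deletion, updating $M$ and rebuilding $\mathcal L$ costs $O(d^2)$. Theorem~\ref{thm:main} and the computation of the scores cost a further $d\poly(n)$, and there are at most $n$ steps.

\textbf{Step 4: Running time in case (ii).} We do not form $M$; looking up an entry costs $O(n)$. Let $\rho=\min\{1/(2k),(2/\pi)^{2/\beta}\}$, and take $C$ large enough that $K\ge\rho^{-1-\beta}$. If some $M_{pp}>2$, then $e_pe_p^\top$ is a $(1/K)$-witness. Otherwise $M/2$ is the Gram matrix of $d$ known vectors in $\R^n$ of norm at most one.

Call a row dense if more than $K^2$ of its entries exceed $2/K$ in absolute value. By Lemma~\ref{lem:screen}, a dense row yields a $(1/K)$-witness. Compute $O(\sqrt d\log n)$ random rows. If more than $\sqrt d$ rows are dense, we find one with high probability.

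Otherwise at most $Q=d^{3/2}+dK^2$ entries of $M/2$ exceed $1/K\le\rho^{1+\beta}$ in absolute value. Lemma~\ref{lem:corr} then lists the entries of $M$ exceeding $2\rho$ in absolute value in time $d^{2-\beta/100}\poly(n)$. Finally apply Theorem~\ref{thm:main} with $\tau=\xi=2\rho\in[1/K,1/k]$. It returns a $(1/K)$-witness or establishes $\lambda_k(M)\le1+6k\tau\le7$.
\end{proof}

\end{document}
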